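# Exact Randomized Tests and Prediction Sets in Normal Linear Mixed Effects Models Under Nonmonotone MAR

Claude

*Autonomous unpublished manuscript*

**Abstract**

When responses are missing at random (MAR), the sampling distribution of likelihood-based statistics in a linear mixed effects model (LMM) depends on the unknown missingness mechanism. We show that exact inference is nevertheless possible. We consider normal LMMs with independent subjects, a fixed visit schedule, and a parameterization that is rational with a rational inverse. This includes unstructured, linear and AR(1) covariance models. For any contrast of fixed effects we construct a randomized statistic that is exactly standard normal under the null hypothesis, at every sample size and under every subject-level MAR mechanism, monotone or not. Under identically distributed sampling, nondegenerate covariates and a weak condition on the probability of completing the study, it is asymptotically equivalent to the efficient Wald statistic. We also obtain randomized prediction sets with exact conditional coverage. The proofs rest on a new identification theorem: under these conditions the parameters are rational functions of finitely many bounded moments of the observed data. The results establish existence, and make no claim about power in small samples.

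*Keywords:* Exact pivot; Kenward–Roger method; Mixed effects model for repeated measures; Nonmonotone missingness; Similar test

## 1 Introduction

Longitudinal trials are commonly analyzed by an LMM, often the mixed effects model for repeated measures (MMRM), under the MAR assumption. MAR allows the missingness mechanism to be dropped from the likelihood, but not from sampling distributions (Rubin, 1976). The small-sample corrections of Kenward and Roger (KR; 1997, 2009) treat the missingness pattern as fixed, which is justified when data are missing completely at random (MCAR).

Building on Kenward and Molenberghs (1998), Tang (2026) showed that this distinction matters even in large trials. Under MAR the estimated fixed effects and variance parameters are asymptotically dependent, and the KR test can reject too often. Tang's variance estimators restore asymptotic validity. They leave open whether any test can have exactly its nominal type I error under all MAR mechanisms, and how much power this must cost.

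Finite-sample theory for incomplete normal data has mainly treated fixed monotone patterns (Eaton and Kariya, 1983; Chang and Richards, 2010). Algebraic constructions of similar or unbiased tests are known for exponential families (Wijsman, 1958; Linnik, 1968) and multinomial models (McCormack, 2025). For the mean of a bounded variable, Romano and Wolf (2000) combined finite-sample validity with efficiency, and Orabona (2026) obtained exact size and efficiency. For an unbounded variable with unspecified distribution, symmetric tests of the mean with exact size are trivial (Hoeffding, 1977). Our problem has both unbounded scores and an infinite-dimensional nuisance parameter. Moreover, a nonmonotone MAR mechanism need not arise from any sequential process (Robins and Gill, 1997), so the data cannot be reduced to a sequence of regressions.

We show that, in the models of Section 2.1, exactness costs nothing to first order. The main step is to express the parameters as ratios of polynomials in bounded moments, through identities that hold for all MAR mechanisms at once. This reduces the problem to one about a bounded mean.

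Section 2 presents the identification theorem and the exact test. Section 3 gives examples, and Section 4 treats prediction. Section 5 discusses limitations. Proofs are in the supplementary material.

## 2 Exact inference for fixed effects under MAR

### 2.1 Model and conditions

Each subject has a stratum $g$ from a finite set, such as the treatment group, and a covariate vector $x$. Both are always observed. The complete response at $J$ visits satisfies
$$Y\mid g,x\sim N(B_gx,\Sigma_g).\tag{1}$$
Put $\Omega_g=\Sigma_g^{-1}$, $\Xi_g=\Omega_gB_g$ and $\theta=(\Omega_g,\Xi_g)_g$. The LMM specifies $\theta=\vartheta(\gamma)$, where $\gamma=(\alpha,\sigma)$ collects the fixed effects and variance parameters and ranges over an open set. A *rational* map is a ratio of polynomials whose denominator does not vanish on the set in question. We assume throughout:

**Condition 1.** The map $\vartheta$ is rational, and there is a rational map $\rho$ with $\rho(\vartheta(\gamma))=\gamma$.

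This holds if $(B_g)$ is linear and injective in $\alpha$, and $(\Sigma_g)$ is linear and injective in $\sigma$. Examples are MMRM, compound symmetry, Toeplitz models, and identifiable random coefficient models whose random-effects design is constant within strata. It also holds for AR(1) errors with $J\ge2$.

Let $R\subset[J]=\{1,\dots,J\}$ be the set of observed visits, and let $O=(g,x,R,Y_R)$. A subject-level MAR mechanism is any family of measurable functions with
$$\Pr(R=A\mid g,x,Y)=\pi_A(g,x,Y_A),\qquad A\subset[J].\tag{2}$$
Let $\mathcal P_\gamma$ be the set of laws of $O$ obtained from all such mechanisms and all laws of $(g,x)$. This set is convex. We write $Ph$ for the mean of $h(O)$ under $P$.

Exactness needs no further assumption. For efficiency, call $P\in\mathcal P_\gamma$ *regular* if every stratum has positive probability and, within each stratum:

* **(R1)** $E|x|^2<\infty$, and $\Pr(c'x=0)=0$ for every $c\ne0$.
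* **(R2)** For $x$ in a set of positive probability,
$$\limsup_{t\to\infty}\,(2t)^{-J}\int_{[-t,t]^J}\pi_{[J]}(g,x,y)\,dy>0.$$

Condition (R1) allows an intercept and continuous covariates, with discrete covariates absorbed into $g$. Condition (R2) holds whenever the completion probability is bounded away from zero on some translated open cone. It is thus much weaker than strict positivity.

### 2.2 Bounded estimating functions

We need bounded estimating functions that are unbiased under every mechanism and depend rationally on $\theta$. Ordinary truncation does not give them, because conditional expectations of truncated functions are transcendental in $\theta$. Lemma 1 supplies a truncation without this defect.

For a normal vector with precision $\Omega$ and mean $\Omega^{-1}\eta$, call $(\Omega,\eta)$ the natural parameter. Let $d(\Omega)$ be the product of all principal minors of $\Omega$.

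**Lemma 1.** *Fix an integer $N\ge1$. For each finite index set $A$ there is a function $k_A(y_A;\Omega,\eta)$, with $k_\emptyset=1$, having the following properties.*

*(a) It is a finite sum $\sum_lc_l(\Omega,\eta)h_l(y_A)$. Each $c_l$ is a polynomial divided by a power of $d(\Omega)$. Each $h_l$ is smooth, and it and all its derivatives are $O((1+|y_A|)^{-N})$.*

*(b) $k_A=1$ for $|y_A|<1$.*

*(c) If $Y_A$ is normal with natural parameter $(\Omega,\eta)$ and $E\subset A$, then $E[k_A\mid Y_E]=k_E$, evaluated at the natural parameter of $Y_E$.*

For an integer $L\ge1$, put $k_A^L=k_A(y_A/L;L^2\Omega,L\eta)$. This family satisfies (a) and (c), and equals one for $|y_A|<L$.

Fix a stratum. Let $f_A$ be the normal density of $Y_A$ given $x$. With $\partial_j=\partial/\partial y_j$, define
$$s_j^A=-\partial_j\log f_A,\qquad D_j^A=s_j^A-\partial_j .$$
These commuting operators are those of Stein's identity and of score matching (Stein, 1981; Hyvärinen, 2005).

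Choose $C\subset[J]$, let $G=[J]\setminus C$, and choose a multi-index $m$ supported in $G$ with $\nu=m+1_C\ne0$. Choose $v(x,y_C)$ from a fixed countable dense set of smooth compactly supported functions. Let $k^L$ be the family for the conditional law of $Y_G$ given $(x,Y_C)$, with $N=|\nu|$. On the event $R=A$, define
$$\psi(O;\theta)=\begin{cases}(D^A)^\nu\big(v\,k^L_{A\setminus C}\big),&A\supset\operatorname{supp}\nu,\\0,&\text{otherwise.}\end{cases}\tag{3}$$
Set $\psi=0$ in the other strata. There are countably many such functions.

**Lemma 2.** *(a) Each function (3) is a finite sum $\sum_lc_l(\theta)h_l(O)$, with $h_l$ bounded and $c_l$ a polynomial divided by a power of $d(\Omega_g)$.*

*(b) Under (1) and (2), $E\psi(O;\theta)=0$.*

*(c) At a regular law, the information matrix for $(B_g,\Sigma_g)_g$ is nonsingular. Each coordinate of the observed-data score is an $L^2$ limit of constant multiples of functions (3).*

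### 2.3 Rational identification

The parameter can be eliminated from these estimating equations.

**Lemma 3.** *There is a countable list of triples $(h,T_0,T_1)$, with $h$ a bounded vector function, $T_0$ a polynomial and $T_1$ a vector of polynomials, such that*
$$T_0(Ph)\,\theta=T_1(Ph)$$
*for every law $P$ satisfying (1) and (2). For each regular $P$, some triple has $T_0(Ph)\ne0$.*

Let $\delta(\gamma)$ be a scalar or vector rational function with Jacobian $\dot\delta$. Let $S$ be the observed-data score for $\gamma$, and let $\mathcal I=P(SS')$. The efficient influence function is $\varphi_*=\dot\delta\,\mathcal I^{-1}S$. For $\delta=\mathcal L'\alpha$, its variance $V_*$ is the one given by Equation (14) of Tang (2026).

**Theorem 1.** *Under Condition 1, there is a sequence of bounded vector functions $h_k$ and polynomials $Q_k$ and $w_k\ge0$ with the following properties.*

*(a) For every $\gamma$ and every $P\in\mathcal P_\gamma$,*
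$$Q_k(Ph_k)=w_k(Ph_k)\,\delta(\gamma).\tag{4}$$

*(b) Let $P$ be regular. Then $w_k(Ph_k)>0$ for some $k$. For such $k$, let*
$$\varphi_k=\nabla(Q_k/w_k)(Ph_k)\,(h_k-Ph_k).$$
*The infimum of $P|\varphi_k-\varphi_*|^2$ over these $k$ is zero.*

### 2.4 An exact pivot

Let $\delta$ be scalar, for example $\mathcal L'\alpha-\delta_0$. The statistic $Z_n$ is built in three steps.

*Selection.* Let $\kappa_k\ge1$ bound the dimension and supremum of $h_k$ and the degree of $Q_k$. Let it also bound $Q_k$, $w_k$, their first two derivatives and the polar form of $Q_k$ on the convex hull of the range of $h_k$. The polar form is the symmetric multi-affine function whose diagonal is $Q_k$.

Use the first $\lceil\sqrt n\rceil$ subjects as a pilot sample, and compute plug-in estimates $\hat w_k$ of $w_k(Ph_k)$ and $\hat V_k$ of $V_k=P\varphi_k^2$. With $b=\lceil n^{1/4}\rceil$, call $k$ eligible if
$$\max(k,\kappa_k)\le\log n,\qquad \deg Q_k\le b,\qquad \min(\hat w_k,\hat V_k)\ge1/\log n.$$
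Select the first eligible index that minimizes $\hat V_k$. If none is eligible, let $Z_n$ be an independent $N(0,1)$ draw.

*Blocks.* Divide the other subjects into $M$ full blocks of size $b$. Let $U_i$ be the U-statistic in block $i$ whose kernel is the polar form of $Q_k$ applied to $h_k$. Put
$$\xi_i=\frac{bU_i}{\hat w_k(n\hat V_k)^{1/2}},\qquad\beta=\frac{b\kappa_k}{\hat w_k(n\hat V_k)^{1/2}},$$
so that $|\xi_i|\le\beta$.

*Coins.* Let $K=\lceil1/\beta\rceil$ and $\ell=\beta+\sqrt\beta$. Add successive $\xi_i$ until the sum reaches $\sqrt\beta$ in absolute value or the blocks run out. Call this sum $X_1$, and toss a coin $\epsilon_1=\pm1$ with mean $X_1/\ell$. Repeat with the unused blocks until $K$ coins have been tossed, taking empty sums to be zero.

Let $H$ be the number of positive coins, $F$ the binomial$(K,1/2)$ distribution function, and $U$ an independent uniform variable. Define $Z_n$ as the standard normal quantile of $(1-U)F(H-1)+UF(H)$. This step combines random rounding (Schlag, 2008) with the idea of Skorokhod embedding.

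**Theorem 2.** *Assume Condition 1, and let $O_1,\dots,O_n$ be independent with laws in $\mathcal P_\gamma$.*

*(a) If $\delta(\gamma)=0$, then $Z_n\sim N(0,1)$ exactly, for every $n$. Covariates may be fixed or random, and each subject may have a different MAR mechanism.*

*(b) Suppose the subjects have a common law. Then $Z_n$ is stochastically at least $N(0,1)$ if $\delta(\gamma)\ge0$, and at most $N(0,1)$ if $\delta(\gamma)\le0$.*

*(c) Suppose the common law is regular and $\dot\delta(\gamma)\ne0$. If $\delta(\gamma)=0$, then*
$$Z_n=(nV_*)^{-1/2}\sum_{i=1}^n\varphi_*(O_i)+o_p(1).\tag{5}$$
*Otherwise $Z_n\to\pm\infty$ in probability, according to the sign of $\delta(\gamma)$.*

Part (a) gives tests of exact size at all levels and, by inversion, confidence sets with exact coverage. By (b), the one-sided test is unbiased.

The right side of (5) is also the expansion of the Wald statistic with Tang's variance estimator, under the regularity conditions assumed in that paper. By contiguity, $Z_n$ converges to $N(\dot\delta t/\sqrt{V_*},1)$ along the alternatives $\gamma+t/\sqrt n$. The one-sided test therefore attains the asymptotic power bound of the model in which the mechanism is known (van der Vaart, 1998, Theorem 15.4).

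## 3 Examples

### 3.1 A two-visit trial

The simulation of Tang (2026) has two groups, a truncated normal baseline, and logistic dropout with opposite slopes in the two groups. Take $x=(1,\text{baseline})'$. Condition 1 and (R1) hold, and the limit in (R2) is $1/2$.

At $n=500$ and the steepest slope, the reported type I error of the KR test is 7.4%. The test $|Z_n|>z_{0.975}$ has type I error exactly 5% for every slope and sample size. If subjects are randomized independently, it also has the limiting local power of the corrected Wald test.

### 3.2 Missingness that depends on other subjects

The restriction to subject-level mechanisms cannot be removed. Take one group and two visits, with visit 1 always observed, and test $\mu_2=0$. Suppose a test has constant null rejection probability whenever the set $\mathcal S$ of completers is chosen as a function of the whole vector $y$ of first responses. All such mechanisms are MAR in Rubin's sense.

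Write $Y_2\mid Y_1\sim N(a+cY_1,s^2)$. Let $r_{\mathcal S}(y;a,c,s)$ be the conditional rejection probability. Compare the mechanism that always chooses $\emptyset$ with the one that chooses $\mathcal S$ on an arbitrary set of $y$, and $\emptyset$ elsewhere. This gives $r_{\mathcal S}=r_\emptyset$ almost everywhere at each null parameter.

Every $(a,c,s)$ with $c\ne0$ occurs under the null, with $\mu_1=-a/c$, and continuity covers $c=0$. The power thus depends only on the law of $Y_1$. Each such law occurs under the null, so the power equals the size everywhere.

## 4 Exact prediction in LMM

Let subject 0 have normal random effects $\mathbf u$, whose covariance with itself and with $Y$ is rational in $\gamma$. Assume that $R$ is independent of $\mathbf u$ given $(g,x,Y)$. For a linear combination $\tau$ of $\alpha$ and $\mathbf u$, MAR gives
$$\tau\mid O_0\sim N(\mu,V),$$
where $\mu$ and $V$ are rational in $\gamma$. We assume $V>0$.

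For fixed designs, bootstrap calibration reduces the order of the coverage error of plug-in intervals (Chatterjee, Lahiri and Li, 2008). Theorem 1 allows the error to be removed under MAR. Let $\tilde\mu$ and $\tilde V>0$ be any estimators based on $O_0$ and on other subjects, such as the empirical best linear unbiased predictor and its estimated mean squared error. Let $O_1,\dots,O_n$ come from further subjects, reserved for calibration.

**Theorem 3.** *Assume Condition 1, and let all subjects be independent with laws in $\mathcal P_\gamma$. For $0<p<1$ there is a randomized set $\mathcal C_n$ with the following properties.*

*(a) $\Pr(\tau\in\mathcal C_n\mid O_0)=p$ for every $n$, every $\gamma$ and all subject-level MAR mechanisms.*

*(b) Fix $O_0$. Suppose that $O_1,\dots,O_n$ have a common regular law and that $(\tilde\mu,\tilde V)-(\mu,V)=o_p(1/\log n)$. Then, with probability tending to one, $\mathcal C_n$ equals the interval $\tilde\mu\pm z_{(1+p)/2}\tilde V^{1/2}$.*

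## 5 Discussion

In the models considered, an unknown MAR mechanism prevents neither exact inference nor, at regular laws, full first-order efficiency. Nonmonotone patterns need no extra modeling.

Some randomization is unavoidable, because a mechanism may delete every response. Our construction also depends on the order of the subjects and uses polynomials of high degree. It may have little or no power at the size of a typical trial, and we have not studied it numerically. The confidence and prediction sets need not be intervals in finite samples.

We do not know whether (R2) can be weakened to a positive probability of completion. Subject-specific visit times, hypotheses of rank greater than one, and exact procedures with good small-sample power remain to be studied.

## Supplementary material

### S1 Proof of Lemma 1

Fix $A$. Write $y=y_A$, $\zeta=(\Omega,\eta)$, $s_j=(\Omega y-\eta)_j$, $D_j=s_j-\partial_j$ and $\langle y\rangle=(1+|y|^2)^{1/2}$.

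Let $\mathcal M$ be the set of polynomials in $\zeta$ whose coefficients are smooth functions of $y$. For a weight $w=\langle y_E\rangle^a\langle y\rangle^c$, let $\mathcal M(w)$ consist of those whose coefficients, and all their derivatives, are $O(w)$. Then $\partial_j$ preserves $\mathcal M(w)$, and $D_j$ maps it into $\mathcal M(w\langle y\rangle)$.

**Step 1: division by the $D_j$.** Let $\chi$ be smooth, zero for $|y|\le1$ and one for $|y|\ge2$. With $e_j$ the $j$th unit vector, put
$$\zeta^{(j)}=\left(\chi\Big\{\frac{e_jy'+ye_j'}{|y|^2}-\frac{y_j\,yy'}{|y|^4}\Big\},\ -(1-\chi)e_j\right).$$
Its entries lie in $\mathcal M(\langle y\rangle^{-1})$, and the linear form $s_i$ takes the value $1\{i=j\}$ at $\zeta^{(j)}$. Hence $s$ and $\zeta^\perp=\zeta-\sum_js_j\zeta^{(j)}$ are linear coordinates for $\zeta$. Call $p\in\mathcal M$ *reduced* if $p(y;\zeta)=p(y;\zeta^\perp)$.

We claim that every $p\in\mathcal M$ has a unique finite expansion
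$$p=\sum_mD^mp_m,\qquad p_m\text{ reduced},\tag{6}$$
and that $p\in\mathcal M(w)$ implies $p_m\in\mathcal M(w\langle y\rangle^{-|m|})$.

Taylor expansion about $\zeta^\perp$ in the directions $\zeta^{(j)}$ gives $p=\sum s^m\tilde p_m$, with $\tilde p_m$ reduced and satisfying these bounds. The difference $p-\sum D^m\tilde p_m$ lies in $\mathcal M(w)$ and has lower degree in $\zeta$. Existence and the bounds follow by induction on the degree.

For uniqueness, suppose $\sum D^mp_m=0$ nontrivially, and let $r=\max(|m|+\deg p_m)$. The homogeneous part of degree $r$ is a nontrivial relation $\sum s^m\bar p_m=0$ with reduced coefficients, which is impossible. This argument applies on any open set of $y$.

For $C\subset A$, let $\Pi_Cp$ retain the terms of (6) with $m_j=0$ for all $j\in C$. Then:

* $\Pi_C$ is linear and preserves $\mathcal M(w)$, and $\Pi_C\Pi_{C'}=\Pi_{C\cup C'}$.
* $\Pi_CD_j=0$ for $j\in C$.
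* If $p\in\mathcal M(1)$ and $\Pi_{\{j\}}p=0$, then $p\in D_j\mathcal M(1)$.
* If $p$ equals a polynomial in $\Omega$ alone on $|y|<1$, then it is reduced there, so $\Pi_Cp=p$ there.

**Step 2: gain in decay.** Let $C\ne\emptyset$, $E=A\setminus C$ and $p\in\mathcal M(w)$. Write
$$p=p\,\frac{\langle y_E\rangle^2}{\langle y\rangle^2}+\sum_{i\in C}y_ip_i,\qquad p_i=\frac{y_ip}{\langle y\rangle^2}\in\mathcal M(w/\langle y\rangle).$$
By Cramer's rule,
$$(\det\Omega_{CC})\,y_C=\operatorname{adj}(\Omega_{CC})(s_C+\eta_C-\Omega_{CE}y_E).$$
Also $s_jp_i=D_jp_i+\partial_jp_i$. Thus, modulo $\sum_{j\in C}D_j\mathcal M$, the function $(\det\Omega_{CC})p$ equals an element of $\mathcal M(w\langle y_E\rangle/\langle y\rangle)$. Iterating $N$ times gives
$$p\in\mathcal M(\langle y_E\rangle^{-N})\ \Longrightarrow\ \Pi_C\{(\det\Omega_{CC})^Np\}\in\mathcal M(\langle y\rangle^{-N}).\tag{7}$$

**Step 3: induction on $|A|$.** We prove (a), (b) and
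$$k_A-k_{A\setminus j}=D_j\omega,\qquad d(\Omega)^r\omega\in\mathcal M(1)\text{ for some }r,\tag{8}$$
for each $j\in A$. Integration by parts and iteration then give (c).

Suppose these hold for all $E=A\setminus C$ with $C\ne\emptyset$. The natural parameter of $Y_E$ is polynomial in $\zeta$ and $1/\det\Omega_{CC}$. The principal minors of its precision matrix are ratios of principal minors of $\Omega$. So if $e$ is a large enough power of $d(\Omega)$, then $ek_E\in(\det\Omega_{CC})^N\mathcal M(\langle y_E\rangle^{-N})$ for all such $E$.

Furthermore $s_j^E=s_j-\Omega_{jC}\Omega_{CC}^{-1}s_C$. On functions of $y_E$ this gives $D_j^E=D_j-\Omega_{jC}\Omega_{CC}^{-1}(D_i)_{i\in C}$. After increasing the power in $e$, (8) for $E$ yields
$$\Pi_{C\cup\{j\}}(ek_E-ek_{E\setminus j})=0,\qquad j\in E.\tag{9}$$
Define
$$ek_A=\sum_{\emptyset\ne C\subset A}(-1)^{|C|+1}\,\Pi_C(ek_{A\setminus C}).$$
Property (a) follows from (7). On $|y|<1$ every $\Pi_C(ek_{A\setminus C})$ equals $e$, which gives (b).

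Now apply $\Pi_{\{j\}}$. By (9), the terms for $C$ and $C\cup\{j\}$ cancel whenever $C$ is nonempty and omits $j$. Only $C=\{j\}$ remains, so $\Pi_{\{j\}}(ek_A-ek_{A\setminus j})=0$. This proves (8). ∎

### S2 Proof of Lemma 2

(a) The conditional law of $Y_G$ has natural parameter $(\Omega_{GG},\,\Xi_Gx-\Omega_{GC}y_C)$. The factor $v$ confines $(x,y_C)$ to a compact set. The $|\nu|$ operators raise the growth in $y_{A\setminus C}$ by at most $|\nu|=N$ powers, which Lemma 1(a) absorbs.

(b) Let $f=f_{[J]}$ and $u=f^{-1}(-\partial)^\nu(vk_G^Lf)$. Integrate $uf$ over the coordinates outside $A$. The result is zero if one of them lies in $\operatorname{supp}\nu$. Otherwise, by Lemma 1(c), it is $(-\partial)^\nu(vk^L_{A\setminus C}f_A)$.

Hence $\psi=E[u\mid x,Y_A]$ on $R=A$, and $E[u\mid x]=0$. By (2), within the stratum,
$$E\psi=\sum_AE\{\pi_AE[u\mid x,Y_A]\}=\sum_AE(\pi_Au)=Eu=0.$$

(c) The score coordinates are constant multiples of $x_l\,\partial_jf_A/f_A$ and $\partial_j\partial_kf_A/f_A$. Take $C=\emptyset$ and $|m|\in\{1,2\}$. On the support of $v$, the function $k^L$ equals one for $|y|<L$, and it and its derivatives are bounded by powers of $L$. Gaussian tails give $\psi\to v(x)(-\partial)^mf_A/f_A$ in $L^2$ as $L\to\infty$. Then let $v$ approach $x_l$ or $1$ in $L^2$.

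On complete cases, a linear combination of scores is a quadratic polynomial in $y$. If it vanishes almost surely, then by (R2) it vanishes identically in $y$, for $x$ in a set of positive probability. Its quadratic part forces the $\Sigma$ direction to be zero, and (R1) then forces the $B$ direction to be zero. ∎

With the covariate law and mechanism held fixed, the model is the image of a Gaussian regression under a fixed Markov kernel. At a regular law it is therefore differentiable in quadratic mean. Differentiating (b), in either parameterization, gives
$$P\dot\psi=-P(\psi S').\tag{10}$$

### S3 Proof of Lemma 3

It suffices to treat one stratum and multiply the resulting polynomials $T_0$. Let $P_0$ be regular, with parameter $\theta_0$ and densities $f_{0,A}$ and $f_0=f_{0,[J]}$. Let $\mathcal U$ be the set of complex $\theta=(\Omega,\Xi)$ with $\Omega$ symmetric and $d(\Omega)\ne0$.

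Write each function (3) as $\sum c_l(\theta)h_l$ with linearly independent $h_l$, and put $\Psi(\theta,a)=\sum c_l(\theta)a_l$. We must exclude false solutions of the equations $\Psi=0$, including complex solutions and solutions at the boundary of $\mathcal U$ or at infinity.

**Step 1: limiting equations.** Let $\theta_j$ be row $j$ of $(\Omega,\Xi)$. Embed $\mathcal U$ by the map $\theta\mapsto(\theta_j/(1+|\theta_j|))_j$, and let $\overline{\mathcal U}$ be the compact closure of the image.

Fix $z\in\overline{\mathcal U}$ other than $\theta_0$, and let $\theta\to z$. The rows fall into three sets:

* $G$: rows that converge to their true values;
* $F$: rows that converge to other finite values;
* $I$: rows that diverge.

The set $C=F\cup I$ is nonempty. Consider the functions (3) with this $C$. Their factors $k^L$ involve only rows in $G$, so they converge to their true values.

For $A\supset C$ we have $s_j^A=s_j-\Omega_{jA^c}\Omega_{A^cA^c}^{-1}s_{A^c}$, where $s=\Omega y-\Xi x$. By symmetry of $\Omega$, the second term also involves only rows in $G$. Therefore
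$$s_j^A\to s^A_{0,j}\ \ (j\in G\cap A),\qquad s_j^A\to s_{0,j}^A+\lambda_j\ \ (j\in F),\qquad s_j^A/|\theta_j|\to\lambda_j\ \ (j\in I).$$
Here the $\lambda_j$ are nonzero complex linear forms that do not depend on $A$. By symmetry again, $\lambda=\prod_{j\in I}\lambda_j$ depends only on $(x,y_I)$. Also there is a polynomial $q(x,y_C)$ of degree at most two with $\partial_jq=\lambda_j$ for $j\in F$.

It follows that $\psi/\prod_{j\in I}|\theta_j|$ converges pointwise, and hence coefficientwise, to a function $\psi_z$. This limit is zero unless $R=A\supset C$. In that case, as in S2, it equals $E_0[u\mid x,Y_A]$, where
$$u=\lambda e^qf_0^{-1}(-\partial)^{m+1_F}(vk_G^Le^{-q}f_0).$$
Thus $P_0\psi_z=E_0(\pi u)$, where $\pi=\sum_{A\supset C}\pi_A$ satisfies $\pi_{[J]}\le\pi\le1$.

**Step 2: $P_0\psi_z\ne0$ for some $(m,v,L)$.** Suppose not. Let $L\to\infty$, extend to all complex test functions $v$ by density, and replace $v$ by $ve^q$. Put $W=\pi\lambda e^q$ and $\partial_F=\prod_{j\in F}\partial_j$. For almost every $x$ we obtain
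$$\int W\,\partial_F\partial^m\{v(y_C)f_0\}\,dy=0\quad\text{for all }v\text{ and }m.$$
The ratios $\partial^mf_0/f_0$ are the Hermite polynomials of $Y_G$ given $Y_C$. So the functions $v\,\partial^mf_0$ span all the functions $v\,y_G^mf_0$.

Consequently $y_G\mapsto\int W\partial_F(vf_0)\,dy_C$ has all moments zero. It has Gaussian tails, so it vanishes. Hence $\partial_FW=0$ as a distribution, and the iterated differences of $W$ in the coordinates $F$ vanish.

By (R1), for almost every $x$, neither $\lambda$ nor any $\partial_jq$ with $j\in F$ is identically zero in $y$. Fix such an $x$. Since $\lambda$ does not involve $y_F$, for almost every $(y,h)\in\mathbb R^J\times\mathbb R^F$,
$$\pi(y)=\sum_{\emptyset\ne E\subset F}(-1)^{|E|+1}\pi(y+h_E)\,e^{q(y+h_E)-q(y)}.\tag{11}$$
Here $h_E$ agrees with $h$ on $E$ and is zero elsewhere.

Take $y$ uniform on $[-t,t]^J$, and let $F_1=\{j\in F:\operatorname{Re}\partial_jq\not\equiv0\}$. For $j\in F_1$, take $|h_j|$ independent and uniform on $[\sqrt t,2\sqrt t]$, with $h_j$ opposite in sign to $\operatorname{Re}\partial_jq(y)$. For $j\in F\setminus F_1$, take $y_j+h_j$ independent and uniform on $[0,1]$. Then $(y,h)$ has a density, so (11) holds almost surely. Let $t\to\infty$.

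Suppose $E$ meets $F_1$. The real part of the exponent is
$$-\sum_{j\in E\cap F_1}|h_j|\,|\operatorname{Re}\partial_jq(y)|$$
plus a quadratic term in $h_{E\cap F_1}$. If all these derivatives are constant, the quadratic term vanishes and the sum has order $\sqrt t$. Otherwise the sum has order $t^{3/2}$ in probability and the quadratic term is $O(t)$. In both cases the term of (11) tends to zero in probability.

Suppose $E$ misses $F_1$, and pick $j\in E$. The term is $e^{-i\operatorname{Im}q(y)}$ times a factor of modulus at most one that does not involve $y_j$. The average of $e^{-i\operatorname{Im}q}$ over $y_j$ is $O(1/t)$ if $\operatorname{Im}q$ contains $y_j^2$, by the boundedness of Fresnel integrals. Otherwise it is at most $1/(t|\operatorname{Im}\partial_jq|)$ in modulus, and $\operatorname{Im}\partial_jq\not\equiv0$. So the expectation of the term tends to zero.

The terms of the second kind are bounded. By (11), the sum of the terms of the first kind is then also bounded, so its expectation tends to zero. Thus the average of $\pi$ over $[-t,t]^J$ tends to zero for almost every $x$. This contradicts (R2).

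**Step 3: finitely many equations.** By Lemma 2(c) and (10), some finite vector $\psi$ gives a map $\theta\mapsto P_0\psi(\cdot;\theta)$ with nonsingular Jacobian at $\theta_0$. Then $\theta_0$ is its only zero in a small closed ball contained in $\mathcal U$.

Let $z\in\overline{\mathcal U}$ lie outside the open ball. Steps 1 and 2 give a function $\Psi$ that is nonzero for all $\theta\in\mathcal U$ near $z$ and all complex $a$ near the true moments. By compactness, finitely many such functions suffice.

Collect all the functions $h_l$ used into a vector $h$, and put $a_0=P_0h$. The resulting finite system $\Psi(\theta,a)=0$ has full column rank in $\theta$ at $(\theta_0,a_0)$. Moreover,
$$\Psi(\theta_n,a_n)=0,\quad\theta_n\in\mathcal U,\quad a_n\to a_0\quad\Longrightarrow\quad\theta_n\to\theta_0.\tag{12}$$

**Step 4: elimination.** Let $\mathcal V$ be the complex affine variety of solutions, with coordinates $(\theta,1/d(\Omega),a)$. Take its closure in the product of projective space, for $(\theta,1/d)$, and affine space, for $a$. The Zariski and Euclidean closures coincide, and the projection to $a$ is a Zariski closed map (Mumford, 1976, Chapter 2).

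By (12), the projection of the points at infinity omits $a_0$. Choose a polynomial $e$ that vanishes on this projection and has $e(a_0)\ne0$. Over $\{e\ne0\}$, the projection from $\mathcal V$ is a proper morphism of affine varieties, and hence is finite (Hartshorne, 1977, Exercise II.4.6).

The fiber over $a_0$ is the single point $\theta_0$ by (12), and it is reduced by the rank condition. So the coordinate ring of $\mathcal V$, localized at $a_0$, is a finite module over the local ring of $a_0$, and its fiber is $\mathbb C$. By Nakayama's lemma it is generated by $1$.

Hence $T_0(a)\theta=T_1(a)$ on $\mathcal V$, for polynomials with $T_0(a_0)=1$. Taking real parts of the coefficients gives real polynomials satisfying the same identity on all real solutions. By Lemma 2(b), these solutions include $(\theta,Ph)$ for every law satisfying (1) and (2).

Finally, there are countably many finite systems. For each one, the real polynomials $T_0$ that admit such an identity form an ideal, which is finitely generated. If some member is nonzero at $a_0$, so is some generator. The generators provide the countable list. ∎

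### S4 Proof of Theorem 1

Choose a triple from Lemma 3, a finite vector $\psi$ of functions (3), and a matrix $c$ of rational numbers. Let $h$ collect all the bounded functions involved. Define
$$\gamma(a)=\rho\big(T_1(a)/T_0(a)\big),\qquad\Delta(a)=\delta(\gamma(a))+c\,\Psi\big(\vartheta(\gamma(a)),a\big).$$
Let $e(a)$ be a polynomial that is nonzero exactly when $T_0(a)$ and all the successive denominators are nonzero. For a large even power $w$ of $e$, the function $Q=w\Delta$ is a polynomial that vanishes wherever $e$ does. Enumerate these countably many triples $(h,Q,w)$.

If $P\in\mathcal P_\gamma$ and $T_0(Ph)\ne0$, then $\gamma(Ph)=\gamma$, $w(Ph)>0$ and $\Delta(Ph)=\delta(\gamma)$. If $T_0(Ph)=0$, both sides of (4) vanish. This proves (a).

For regular $P$, fix a triple with $T_0(Ph)\ne0$, and let $\varphi_\gamma$ be the influence function of $\gamma(a)$. By (10), the influence function of $\Delta$ is
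$$c\psi+\{\dot\delta-P(c\psi S')\}\varphi_\gamma.$$
By Lemma 2(c), we may let $c\psi\to\varphi_*$ in $L^2(P)$. Then $P(c\psi S')\to\dot\delta$, which proves (b). ∎

### S5 Proof of Theorem 2

**Parts (a) and (b).** Condition on the pilot sample. Suppose a polynomial of degree $r$ vanishes on a convex set containing $a_1,\dots,a_r$. Expand its value at $\sum t_ia_i$ as a homogeneous polynomial on the simplex. The coefficient of $t_1\cdots t_r$ shows that its polar form vanishes at $(a_1,\dots,a_r)$.

If $\delta=0$, then (4) and the convexity of $\mathcal P_\gamma$ therefore give $E\xi_i=0$ for every block. Now $|X_j|\le\ell$, and optional stopping gives $E[X_j\mid\text{past}]=0$, where the past includes the earlier coins. The coins are thus independent and fair. Hence $H$ is binomial and $Z_n\sim N(0,1)$.

Under a common law, $E\xi_i$ is a nonnegative multiple of $\delta$. If $\delta\ge0$, each coin is positive with conditional probability at least $1/2$. The case $\delta\le0$ is symmetric. This proves (b).

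**Part (c): selection.** Suppose $w_k(Ph_k)>0$. Differentiating the identity $(Q_k/w_k)(Ph_k)=\delta(\gamma)$ in $\gamma$ gives $P(\varphi_kS')=\dot\delta$. Therefore
$$P(\varphi_k-\varphi_*)^2=V_k-V_*.\tag{13}$$
By Hoeffding's inequality, with probability tending to one, the first and second pilot moments of every $h_k$ with $\max(k,\kappa_k)\le\log n$ are accurate to $n^{-1/5}$. On this event, $\hat w_k/w_k-1$ and $\hat V_k-V_k$ are $O(n^{-1/5+o(1)})$, uniformly over eligible $k$.

Each fixed $k$ with $w_k(Ph_k)>0$ is eligible with probability tending to one. By Theorem 1(b) and (13), the selected index satisfies $\hat V_k\to V_*$ and $P(\varphi_k-\varphi_*)^2\to0$ in probability. Also $\beta=n^{-1/4+o(1)}$. We now argue conditionally on pilot samples with these properties.

**Part (c): $\delta=0$.** By the decomposition of Hoeffding (1948), $U_i$ equals $w_k/b$ times the sum of $\varphi_k$ over its block, plus a centered remainder of variance at most $\kappa_k^4/b^2$. Hence $\sum_{i\le M}\xi_i$ has the expansion (5), and $Ms^2\to1$, where $s^2=\operatorname{var}(\xi_i)$. It remains to show that $Z_n-\sum_{i\le M}\xi_i\to0$.

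Extend $(\xi_i)$ to an infinite independent sequence with the same law. The numbers $t_j$ of terms used for successive coins are then independent and identically distributed. Wald's identity gives $\beta\le s^2Et_j\le\ell^2$.

The expected exit time from any starting point is at most $\ell^2/s^2$, so $Et_j^2\le2\ell^4/s^4$. Since $K\beta\to1$ and $K\ell^2\to1$, Chebyshev's inequality gives $s^2\sum_{j\le K}t_j\to1$ in probability.

The number of blocks actually used is $T=\min(M,\sum_{j\le K}t_j)$. By bounded convergence, $s^2ET\to1$. Therefore
$$E\Big(\sum_{T<i\le M}\xi_i\Big)^2=s^2(M-ET)\to0,$$
$$E\Big(\ell\sum_{j\le K}\epsilon_j-\sum_{i\le T}\xi_i\Big)^2=K\ell^2-s^2ET\to0.$$
The central limit theorem for fair coins gives $Z_n-\ell\sum\epsilon_j\to0$ in probability. This proves (5).

**Part (c): $\delta>0$.** Now $ME\xi_i=n^{1/2+o(1)}$ and $Ms^2\le n^{o(1)}$. Consider the first $\lceil Mn^{-1/3}\rceil$ blocks. Their total drift is $n^{1/6+o(1)}$, which is of larger order than $K\ell=n^{1/8+o(1)}$. By Kolmogorov's inequality, the partial sums differ from their means by $O_p(n^{-1/6+o(1)})=o_p(\sqrt\beta)$, uniformly.

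So, with probability tending to one, all $K$ sums satisfy $X_j\ge\sqrt\beta$. Since $\sqrt\beta/\ell\to1$, we get $H/K\to1$ and $Z_n\to\infty$ in probability. The case $\delta<0$ is symmetric. ∎

### S6 Proof of Theorem 3

Condition on $O_0$ and on $(\tilde\mu,\tilde V)$. Apply Theorem 1 with $\delta(\gamma)=\gamma$, substitute $Q_k/w_k$ into $(\mu,V)$, and clear denominators. This gives a sequence of polynomial vectors $(Q^0,Q^1,Q^2)$ in bounded moments, with
$$Q^1=\mu Q^0,\qquad Q^2=VQ^0\qquad\text{on }\mathcal P_\gamma.\tag{14}$$
At each regular law, some member has $Q^0>0$.

Use a pilot sample and blocks as in Section 2.4. Select the first index that satisfies the corresponding bounds on $k$, $\kappa_k$ and the degree, and whose pilot estimate satisfies $\hat Q^0\ge1/\log n$. With $U_j\in\mathbb R^3$ the block U-statistics, put
$$c_i=(M\hat Q^0)^{-1}\sum_{j\le i}U_j.$$
If no index qualifies, put $c_i=0$. By (14) and polarization, $c_i^1-\mu c_i^0$ and $c_i^2-Vc_i^0$ are martingales given the pilot sample.

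Let $\mathcal J$ be the plug-in interval and $\tilde f$ the $N(\tilde\mu,\tilde V)$ density. Define
$$\omega(t)=\{\tilde V\tilde f(t)\}^{-1}\int_t^\infty(1_{\mathcal J}-p)\tilde f.$$
Then $(t-\tilde\mu)\omega-\tilde V\omega'=1_{\mathcal J}-p$, and we use this equation to define $\omega'$ at the two endpoints. By Mills' inequality, $t\omega$, $\omega$ and $\omega'$ are bounded. With $\varepsilon=1/\log(n+2)$, put
$$W_c(t)=p+(1-\varepsilon)\{c^0t\omega(t)-c^1\omega(t)-c^2\omega'(t)\}.$$

The increments of $c_i$ have a known bound. Let $T$ be the first $i\ge0$ at which some increment within this bound would take $W_c$ outside $[0,1]$ at some $t$. Set $T=M$ if this does not happen earlier. Then $0\le W_{c_T}\le1$. For an independent uniform variable $U$, define
$$\mathcal C_n=\{t:U<W_{c_T}(t)\}.$$

Given the pilot sample, optional stopping yields $Ec_T=(Ec_T^0)(1,\mu,V)$. The variable $\tau\sim N(\mu,V)$ is independent of $c_T$. Stein's identity therefore gives
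$$\Pr(\tau\in\mathcal C_n)=p+(1-\varepsilon)(Ec_T^0)\,E\{(\tau-\mu)\omega(\tau)-V\omega'(\tau)\}=p.$$
This proves (a).

For (b), the pilot bounds of S5, Kolmogorov's inequality and the assumption on $(\tilde\mu,\tilde V)$ give
$$\max_{i\le M}\big|c_i-(i/M)(1,\tilde\mu,\tilde V)\big|=o_p(\varepsilon).$$
The increment bound is $o(\varepsilon)$, and the bounds on $t\omega$, $\omega$ and $\omega'$ are $O_p(1)$. Thus, uniformly in $i$ and $t$,
$$W_{c_i}=p+(1-\varepsilon)(i/M)(1_{\mathcal J}-p)+o_p(\varepsilon).$$
The main term lies in $[\varepsilon p,\,1-\varepsilon(1-p)]$. So $T=M$ with probability tending to one, and $\sup_t|W_{c_T}-1_{\mathcal J}|\to0$ in probability. Hence $\Pr(\mathcal C_n=\mathcal J)\to1$. ∎
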